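\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{listings}
\usepackage{hyperref}
\renewcommand{\paragraph}[1]{\smallskip\noindent\textbf{#1~}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\imp}{\Rightarrow}
\newcommand{\hit}{\mathit{hit}}
\newcommand{\quit}{\mathit{quit}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\dv}{\mathbin{\mathrm{div}}}
\newcommand{\gen}[1]{\langle #1\rangle}

\title{Loop Summaries versus Invariants\\ in a Fixed Assertion Language}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A \emph{loop summary} can be turned into an \emph{invariant} by quantifying over the final state. We ask when an invariant can be found without leaving the language of the summary. For two textbook loops, taken without ghost code, it cannot. Euclid's algorithm has a summary with two atoms, but no quantifier-free invariant over the integers with addition, multiplication, division and remainder. Pointer jumping has a first-order summary, but no invariant in linear arithmetic with arrays and arbitrary integer quantifiers. For logics over finite ordered Boolean arrays that extend first-order logic and have the usual closure properties, we give an exact answer. Summaries can always be replaced by invariants if and only if the logic is closed under second-order quantification. For deterministic loops with polynomially many iterations, the condition is closure under least fixpoints.
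\end{abstract}

\section{Introduction}

An \emph{invariant} describes the states that a loop has reached. A \emph{summary}, the relational postcondition of a loop contract, describes what the remaining iterations will achieve~\cite{hehner,tuerk}. Ernst~\cite{ernst} proves both methods complete and translates each into the other, with assertions understood as arbitrary sets of states.

A tool, however, works in a fixed assertion language, and there the two translations differ. An invariant becomes a summary by a Boolean operation, whereas a summary becomes an invariant by a universal quantifier over the entire final state. Ernst notes that this quantifier can hinder automation, and shows that it disappears for summaries that track the value of a function~\cite[Prop.~3]{ernst}. Each of his examples has an invariant about as simple as its summary.

Is the quantifier an artifact of this translation, or are there loops that a language can verify with a summary and with no invariant at all? It is not enough to show that the translated formula lies outside the language, because a loop usually has many other invariants.

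\paragraph{Contribution and Outline:}
We say that a language \emph{eliminates summaries} if every loop that is written, specified and summarized in it also has an invariant in it. We obtain the following results.
\begin{itemize}
\item We construct deterministic, terminating loops whose summary needs no additional quantifier, while every invariant defines a prescribed universal statement (Sec.~\ref{sec:force}).
\item We characterize elimination for logics over finite ordered Boolean arrays that are closed under first-order operations and substitution (Thm.~\ref{thm:char}). The least such logic that eliminates summaries is second-order logic. For deterministic loops with polynomially many iterations it is least fixpoint logic.
\item For quantifier-free formulas, uniform interpolation suffices. With uninterpreted functions, linear real arithmetic eliminates summaries and linear integer arithmetic does not (Prop.~\ref{prop:cover}). In pure linear integer arithmetic, invariants built from inequalities and congruences can be exponentially larger than summaries (Prop.~\ref{prop:size}).
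\item The gap occurs in standard algorithms. Euclid's algorithm has a quantifier-free summary but no quantifier-free invariant in nonlinear integer arithmetic with division (Thm.~\ref{thm:euclid}). Pointer jumping has a first-order summary but no invariant in linear arithmetic with arrays, however many integer quantifiers are used (Thm.~\ref{thm:jump}).
\end{itemize}
In both algorithms the summary is essentially the postcondition, with the current values in place of the inputs. So the choice between the two Horn clause encodings compared in~\cite{ernst} can decide whether a solution exists in the solver's language.

\paragraph{Proofs:}
The lower bounds concern the loops as written, and we say explicitly when they extend to ghost variables. Complexity-theoretic conditions appear only in Cor.~\ref{cor:logics}. The proofs have not been mechanized.

\section{Motivation and Overview}
\label{sec:motivation}

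Our running example is Euclid's algorithm with read-only inputs $x,y$.
\begin{lstlisting}
requires $a = x \land b = y \land x > y > 0$
ensures  $a \mid x \land a \mid y$
while(b != 0) (a, b) = (b, a mod b);
\end{lstlisting}
We let $u \dv v = \lfloor u/v\rfloor$ for $v\ne0$, $u \dv 0=0$, and $u \bmod v = u-v\cdot(u\dv v)$. Divisibility $v\mid u$ is then the atom $u \bmod v=0$.

\paragraph{Specification.}
With primes for the values at loop exit, a summary is
\begin{equation}\label{eq:euclid}
a'\mid a \;\land\; a'\mid b .
\end{equation}
It holds at exit, where $a'=a$ and $b=0$. It propagates backwards, because a divisor of $b$ and of $a\bmod b$ divides $a$. In the initial state it is the postcondition. Quantifying over the final state turns it into the invariant
\[
\forall d.\ d\mid a\land d\mid b \imp d\mid x\land d\mid y .
\]

\paragraph{Proofs.}
The summary is given the result and only has to check it. An invariant has to vouch for a result that has not been computed yet. One might still hope to avoid $\forall d$, since an invariant sees all of $x,y,a,b$ and is free to reject any unreachable state.

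We rule this out by finding two states that quantifier-free formulas cannot distinguish, of which one is reachable and the other leads to a wrong result. The other lower bounds use a variant of this argument. They exhibit a family of states, each of which is either reachable or leads to a wrong result, so that all invariants agree on the family.

\section{Preliminaries}

A \emph{task} $(P,t,B,Q)$ consists of a precondition, a loop test, a relation for the loop body, and a postcondition. Our loops have neither runtime errors nor \texttt{break}, so a contract in the sense of~\cite{ernst} amounts to its summary. Read-only variables are shared by all states in a formula and have no primed copies. We use the following two notions only in their ``correct'' form.

\begin{definition}[Invariants and Summaries~\cite{ernst}]
A predicate $I$ is an \emph{invariant} of a task if the conditions on the left are valid. A relation $R$ is a \emph{summary} if those on the right are valid.
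\begin{align*}
P(s)&\imp I(s) & \lnot t(s)&\imp R(s,s)\\
I(s)\land t(s)\land B(s,s_1)&\imp I(s_1) & t(s)\land B(s,s_1)\land R(s_1,s')&\imp R(s,s')\\
I(s)\land\lnot t(s)&\imp Q(s) & P(s)\land R(s,s')&\imp Q(s')
\end{align*}
\end{definition}

If $I$ is an invariant, then $I(s)\imp Q(s')$ is a summary~\cite[Prop.~2]{ernst}. If $R$ is a summary, then
\begin{equation}\label{eq:lift}
\forall s'.\ R(s,s')\imp Q(s')
\end{equation}
is an invariant, since the left conditions follow from the right ones taken in reverse order. This is a slight simplification of~\cite[Prop.~1]{ernst}.

\begin{definition}[Elimination of Summaries]
A language $\LL$ \emph{eliminates summaries} if every task with $P,t,B,Q$ definable in $\LL$ that has a summary in $\LL$ also has an invariant in $\LL$.
\end{definition}

A state is \emph{reachable} if it occurs at the loop head in a run from $P$. It is \emph{doomed} if some run from it exits in a state that violates $Q$. By induction on runs,
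\begin{equation}\label{eq:sandwich}
\text{an invariant holds in every reachable state and in no doomed state.}
\end{equation}
Our lower bounds use nothing else about invariants. In all our examples the initial state is given by constants and read-only variables, so the bounds also cover relational invariants that mention the initial state.

Finally, suppose that a loop is extended by ghost variables $g$ whose initialization and updates never block. If the extended loop has an invariant $I(s,g)$, then $\exists g.\,I(s,g)$ is an invariant of the original loop.

\section{Forcing the Invariant}
\label{sec:force}

We run a search twice and specify that the second search fails if the first one did. Between the two searches, an invariant must know that there is nothing to find. A summary only has to show that the first search cannot have passed over the item that the second one found.

\begin{definition}[Search]
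A \emph{search} consists of read-only variables $x$, variables $y$ with a start value $0$, a function $\nxt$, predicates $\hit$ and $\quit$, and a relation $\sqsubseteq$. The last four may depend on $x$. For every $x$ we require:
\begin{itemize}
\item[] \textup{(S1)} $\hit(z)\imp 0\sqsubseteq z$.
\item[] \textup{(S2)} $\hit(z)\land y\sqsubseteq z\land\lnot \hit(y)\imp\lnot \quit(y)\land \nxt(y)\sqsubseteq z$.
\item[] \textup{(S3)} From every $y$, iterating $\nxt$ reaches a value satisfying $\hit$ or $\quit$.
\end{itemize}
\end{definition}
One may read $y\sqsubseteq z$ as ``at $y$, the search has not passed $z$''. The task \textsc{Twice} of a search counts failed attempts in $k$:
\begin{lstlisting}
requires $k = 0 \land y = 0$
ensures  $k \ne 1$
while(k < 2 && !hit(y))
  if(quit(y)) { k = k+1; y = 0; }
  else        { y = next(y); }
\end{lstlisting}
The loop is deterministic, and by (S3) it terminates from every state.

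\begin{lemma}[Forced Invariants]\label{lem:force}
The task \textsc{Twice} has the summary
\begin{equation}\label{eq:twice}
k'=1\;\imp\; \hit(y')\land\lnot(k=0\land y\sqsubseteq y').
\end{equation}
Every invariant $I(x,k,y)$ of it satisfies $I(x,1,0)\Leftrightarrow\forall z.\,\lnot \hit(z)$.
\end{lemma}
\begin{proof}
An exit state with $k=1$ satisfies $\hit(y)$, so \eqref{eq:twice} holds reflexively at exit. For backward propagation, let the test hold in $(k,y)$, let \eqref{eq:twice} hold for its successor, and let $k'=1$. Then $\hit(y')$. If $k=0$ and $y\sqsubseteq y'$, then by (S2) the successor is $(0,\nxt(y))$ with $\nxt(y)\sqsubseteq y'$, a contradiction. Finally, for $k=0$ and $y=0$, formula \eqref{eq:twice} and (S1) give $k'\ne1$.

Now fix $x$. If no $z$ satisfies $\hit$, then the first search quits by (S3), so $(k,y)=(1,0)$ is reachable. Suppose instead that $\hit(z)$. By (S1) and (S2), the run from $(1,0)$ maintains $y\sqsubseteq z$ and never takes the first branch. It therefore exits with $k=1$, so $(1,0)$ is doomed. The claim follows from~\eqref{eq:sandwich}. \qed
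\end{proof}

\section{Eliminating Summaries within a Language}

\paragraph{Finite Arrays.}
In this part a state has a fixed ordered index set $[0,n)$ with $n\ge2$. Its variables are Boolean arrays of fixed dimensions over this set, identified with sets of index tuples, together with read-only indices. Arrays of dimension~$0$ are flags. Mutable indices and index-valued arrays can be stored by their graphs.

A \emph{logic} is a language for such states that contains the first-order formulas over array reads and~$<$, and is closed, up to equivalence, under Boolean connectives, index quantifiers, renaming, and substitution of a definable array $\{\bar u\mid\chi\}$ for an array variable. Examples are first-order logic FO, its extensions TC and LFP by transitive closure and least fixpoints, and second-order logic SO.

A logic is \emph{closed under least fixpoints} if it defines $\bar u\in\mathrm{lfp}(F)$ for every monotone operator $F(Y)=\{\bar u\mid\chi\}$ that it defines, parameters allowed. A loop is \emph{polynomial} if its body is a simultaneous assignment of arrays definable in the logic and, for some constant $c$, it exits after fewer than $n^c$ iterations from every state.

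\begin{theorem}[Characterization of Elimination]\label{thm:char}
Let $\LL$ be a logic over finite ordered Boolean arrays.
\begin{enumerate}
\item $\LL$ eliminates summaries if and only if it is closed under quantification over arrays.
\item $\LL$ eliminates summaries for polynomial loops if and only if it is closed under least fixpoints.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) If $\LL$ is closed under array quantifiers, then it contains~\eqref{eq:lift}. Conversely, let $\hit(y)$ be any formula of $\LL$ with an array variable $y$ of dimension $d$. Read $y$ as a binary number with $n^d$ digits. Let $\nxt$ be the increment modulo $2^{n^d}$, let $\quit$ say that all digits are~$1$, and let $\sqsubseteq$ be $\le$. These are first-order definable. Conditions (S1) and (S3) are clear, and (S2) holds because its premise implies $y<z$. With $k$ stored in two flags, \textsc{Twice} and its summary are in $\LL$. By Lemma~\ref{lem:force}, an invariant in $\LL$ yields a definition of $\forall z.\,\lnot \hit(z)$.

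(2) Assume elimination for polynomial loops. Let $F$ be a definable monotone operator on arrays of dimension $d$, and let $\bar u$ be read-only indices. Take start value $\emptyset$, let $\sqsubseteq$ be $\subseteq$, and put
\[
\nxt(Y)=Y\cup F(Y),\quad \quit(Y)\equiv\bar u\in Y,\quad
\hit(Y)\equiv F(Y)\subseteq Y\land\bar u\notin Y .
\]
If $\hit(Z)$ and $Y\subseteq Z$, then $\bar u\notin Y$ and $F(Y)\subseteq F(Z)\subseteq Z$, which gives (S2). As long as neither $\hit$ nor $\quit$ holds, $Y$ grows strictly. Hence (S3) holds and \textsc{Twice} makes at most $2(n^d+1)$ iterations. By Lemma~\ref{lem:force}, $\LL$ can say that $\bar u$ lies in every $Z$ with $F(Z)\subseteq Z$, that is, $\bar u\in\mathrm{lfp}(F)$.

Conversely, let $\LL$ be closed under least fixpoints, and consider a polynomial loop with a summary. We define its run by the usual table construction. Pack the mutable variables into one array $Y$; packing and unpacking are first-order since $n\ge2$. Let $\mathit{step}$ apply the body if the test holds and do nothing otherwise. A table $T(\tau,b,\bar u)$ records that cell $\bar u$ has value $b\in\{0,1\}$ at time $\tau<n^c$. It is \emph{consistent} if no cell has both values at the same time. Row $\tau$ is \emph{complete} if every cell has a value at time $\tau$.

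If $T$ is inconsistent, let $G(T)$ be the full table. Otherwise let $G(T)$ record $Y$ in row~$0$ and, for every complete row $\tau<n^c-1$, the result of applying $\mathit{step}$ to it in row $\tau+1$. The operator $G$ is definable in $\LL$. It is monotone, because a consistent extension cannot change a complete row. Its least fixpoint is the table of the run from $Y$. Substituting the last row into $Q$ gives a formula saying that the run from the current state ends in $Q$. The task is correct because it has a summary, so this formula is an invariant. \qed
\end{proof}

On finite ordered structures, TC defines exactly the properties in NL, LFP those in P, and existential second-order logic those in NP. These are the theorems of Immerman, of Immerman and Vardi, and of Fagin; see~\cite{immerman}.

\begin{corollary}\label{cor:logics}
Over finite ordered Boolean arrays:
\begin{enumerate}
\item SO is the least logic that eliminates summaries, and LFP is the least that does so for polynomial loops.
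\item LFP eliminates summaries iff $\mathrm{P}=\mathrm{NP}$, and TC does iff $\mathrm{NL}=\mathrm{NP}$. For polynomial loops, TC does iff $\mathrm{NL}=\mathrm{P}$.
\item Every first-order task with a first-order summary has an existential second-order invariant iff $\mathrm{NP}=\mathrm{coNP}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Least fixpoints of monotone polynomial-time operators are computable in polynomial time, and an existential array quantifier applied to a property in P gives one in NP. With these facts, (1) and (2) follow from Thm.~\ref{thm:char}. For (3), formula~\eqref{eq:lift} is in coNP, which gives one direction. For the other, every coNP property has the form $\forall z.\,\lnot \hit(z)$ with $\hit$ first-order, and we apply Lemma~\ref{lem:force} to the search in the proof of Thm.~\ref{thm:char}(1). \qed
\end{proof}

By (3), unless $\mathrm{NP}=\mathrm{coNP}$, first-order invariants cannot replace first-order summaries even with ghost arrays of arbitrary fixed dimensions.

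\paragraph{Quantifier-Free Theories.}
Now let states be tuples of individual variables, let function symbols be read-only, and take validity modulo a first-order theory. A \emph{cover}, or uniform interpolant, of $\exists e.\,\varphi(e,s)$ is a quantifier-free consequence $C(s)$ of the quantifier-free formula $\varphi$ that implies every quantifier-free consequence of $\varphi$ not containing $e$. Covers always exist in linear real arithmetic with uninterpreted functions~\cite{covers}, although this theory has no quantifier elimination.

\begin{proposition}[Elimination by Covers]\label{prop:cover}
If a theory has covers, then its quantifier-free formulas eliminate summaries. Those of linear integer arithmetic with an uninterpreted function do not.
\end{proposition}
\begin{proof}
Let $C(s)$ be a cover of $\exists s'.\,R(s,s')\land\lnot Q(s')$. We show that $\lnot C$ is an invariant. Since $R(s,s')\land\lnot Q(s')$ implies $\lnot P(s)$, so does $C(s)$. Since $R(s_1,s')\land\lnot Q(s')$ implies $t(s)\land B(s,s_1)\imp C(s)$, so does $C(s_1)$. Finally, $\lnot t(s)\land\lnot Q(s)$ implies $R(s,s)\land\lnot Q(s)$ and hence $C(s)$.

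For the second claim, search with $\nxt(y)=y+1$, $\quit(y)\equiv y\ge n$, $\hit(y)\equiv 0\le y\le n\land f(y)=0$, and $\le$ for $\sqsubseteq$. By Lemma~\ref{lem:force}, there is a quantifier-free summary, and a quantifier-free invariant would express that $f$ has no zero in $[0,n]$. Evaluate that formula with $f$ constantly~$1$ and $n$ larger than the number of occurrences of $f$. Some point of $[0,n]$ is not inspected, and setting $f$ to~$0$ there leaves the truth value unchanged, a contradiction. \qed
\end{proof}

Without function symbols, linear integer arithmetic with congruences eliminates quantifiers and therefore summaries. The cost can be exponential, whichever invariant is chosen.

\begin{proposition}[Size of Linear Invariants]\label{prop:size}
For each $m\ge1$ there is a quantifier-free task in linear integer arithmetic, of size polynomial in $m$, that has a summary with $O(m)$ atoms, such that every invariant that is a Boolean combination of linear inequalities and linear congruences contains at least $2^m-1$ different inequalities.
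\end{proposition}
\begin{proof}
Take $x=(x_0,\dots,x_m)$ and $y=(y_1,\dots,y_m)$. Say that $y$ \emph{fits} if $y_j\in\{0,x_j\}$ for all $j$, and let $\pi(y)=\sum_{y_j\ne0}2^{j-1}$. Define a search as follows.
\begin{itemize}
\item $\hit(y)$ says that $x_1,\dots,x_m>0$, that $y$ fits, and that $\sum_jy_j=x_0$.
\item $\quit(y)$ says that one of $x_1,\dots,x_m$ is not positive or that no $y_j$ is zero.
\item $\nxt$ sets the first zero entry $y_j$, if any, to $x_j$ and the earlier entries to $0$.
\item $y\sqsubseteq z$ says that $y$ fits and $\pi(y)\le\pi(z)$, which takes $O(m)$ atoms.
\end{itemize}
Unless $\quit$ holds, $\nxt$ increments $\pi$ and preserves fitting, and a fitting tuple is determined by $\pi$. This gives (S1)--(S3). By Lemma~\ref{lem:force}, for positive $x$ the formula $I(x,1,0)$ says that none of the forms $\ell_U(x)=x_0-\sum_{j\in U}x_j$ with $U\subseteq\{1,\dots,m\}$ vanishes.

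Let $U\ne\emptyset$, and suppose that no inequality of $I(x,1,0)$ has a nonzero multiple of $\ell_U$ as its linear part. Choose a positive integer point $e$ with $\ell_U(e)=0$ at which no other $\ell_V$ and no nonzero linear part of an inequality vanishes. This only requires avoiding finitely many proper subspaces of the hyperplane $\ell_U=0$. Let $M>0$ be a common multiple of all moduli. For large integers $\lambda$, the points $\lambda Me$ and $\lambda Me+(M,0,\dots,0)$ satisfy the same atoms. But $\ell_U$ vanishes at the first point and no $\ell_V$ vanishes at the second, a contradiction. The forms $\ell_U$ are pairwise non-proportional, so the bound follows. \qed
\end{proof}

\section{Separation on Standard Algorithms}

The loop \textsc{Twice} was designed to be hard for invariants. We now show the same effect in two loops that were not.

\subsection{Euclid's Algorithm}

\begin{theorem}[Euclid's Algorithm]\label{thm:euclid}
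The task of Sec.~\ref{sec:motivation}, which has summary~\eqref{eq:euclid}, has no quantifier-free invariant over $(\Z,0,1,+,-,\cdot,\mathrm{div},\mathrm{mod},<)$.
\end{theorem}

To treat all formulas at once, we work in an ultrapower $\Z^*$ of $\Z$ by a nonprincipal ultrafilter on $\mathbb N$. Every function and relation on $\Z$ extends to $\Z^*$, and first-order statements about them remain true. This applies to factorials, to $\gcd$, to~\eqref{eq:sandwich}, and to the relation $(a,b)\leadsto(c,d)$ saying that the loop started with $(a,b)$ visits $(c,d)$. Every countable subset of $\Z^*$ is bounded. Taking a factorial, its nonzero elements therefore have a positive common multiple.

A \emph{domain} is a countable subring of $\Z^*$ closed under $\mathrm{div}$, and $\gen X$ is the domain generated by a countable set $X$. Isomorphisms of domains are required to preserve $\mathrm{div}$ and $<$, so they preserve quantifier-free formulas. We consider remainder sequences with very large and very divisible quotients, in the spirit of Mansour, Schieber and Tiwari~\cite{mst}.

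\begin{definition}[Tower]
A \emph{tower} over a domain $D$ is a sequence $u=(u_i)_{i\in\mathbb N}$ of positive elements of $\Z^*$ such that, with $D_i$ the ring $D[u_i,u_{i+1},\dots]$, for all $i$:
\begin{itemize}
\item[] \textup{(T1)} $u_i-u_{i+2}$ is positive and divisible by every nonzero element of $D_{i+1}$.
\item[] \textup{(T2)} $u_i-1$ is divisible by every nonzero element of $D$.
\end{itemize}
\end{definition}
A tower over $D$ is also a tower over every domain contained in $D$.

\begin{lemma}[Towers are Indistinguishable]\label{lem:iso}
Let $h\colon D\to\tilde D$ be an isomorphism of domains, and let $u$ and $\tilde u$ be towers over $D$ and $\tilde D$. Then $h$ extends to an isomorphism $\gen{D,u}\to\gen{\tilde D,\tilde u}$ with $u_i\mapsto\tilde u_i$.
\end{lemma}
\begin{proof}
Let $F$ and $K_i$ be the fraction fields of $D$ and $D_i$. By (T1), $u_i$ exceeds every element of $D_{i+1}$. Nonzero denominators have absolute value at least~$1$, so $u_i$ also exceeds every element of $K_{i+1}$. A nonzero polynomial over $K_{i+1}$ therefore has, at $u_i$, the sign of its leading coefficient. The same holds for $\tilde u$. Adjoining $u_m,u_{m-1},\dots,u_0$ in this order, for each $m$, we see that $h$ extends to an isomorphism of ordered fields $h\colon K_0\to\tilde K_0$ with $u_i\mapsto\tilde u_i$. It remains to show that $K_0$ is closed under rounding down and that $h$ commutes with it.

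Call $e\in K_0$ \emph{integral} if both $e$ and $h(e)$ lie in $\Z^*$. The integral elements form a ring containing $D_0$. Let $A$ be the additive group of those $f\in K_0$ whose distance from some integral element is bounded by a standard integer. For $f\in A$, a shift by a standard integer gives an integral $e$ with $e\le f<e+1$. Then $\lfloor f\rfloor=e$ and $\lfloor h(f)\rfloor=h(e)$. So it suffices to prove $A=K_0$.

Let $L$ be a subfield of $K_{i+1}$ and let $f\in L(u_i)$. Polynomial division gives
\begin{equation}\label{eq:division}
f=p(u_i)+\varepsilon,\qquad p\in L[X],\qquad
|\varepsilon|<\delta\ \text{ for all positive }\delta\in K_{i+1},
\end{equation}
because the numerator of $\varepsilon$ has smaller degree in $u_i$ than its denominator. By (T1) for both towers, $c\,(u_i-u_{i+2})$ is integral for every $c\in K_{i+1}$. Hence so is $p(u_i)-p(u_{i+2})$, and
\begin{equation}\label{eq:reduce}
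f\equiv p(u_{i+2})\pmod A .
\end{equation}

Now take any $f\in K_0$, say $f\in F(u_0,\dots,u_m)$ with $m\ge1$. Apply \eqref{eq:reduce} for $i=0,\dots,m-2$ with $L=F(u_{i+1},\dots,u_m)$. This reduces $f$ modulo $A$ to an element of $F(u_{m-1},u_m)$. One more application, with $i=m-1$ and $L=F(u_m)$, gives a finite sum $\sum_jc_j\,u_{m+1}^j$ with $c_j\in F(u_m)$.

Write $c_j=p_j(u_m)+\varepsilon_j$ by \eqref{eq:division} with $i=m$ and $L=F$. Since $u_{m+1}\in K_{m+1}$, we have $|\varepsilon_j u_{m+1}^j|<1$. Thus $f\equiv q(u_m,u_{m+1})\pmod A$ for a polynomial $q$ over $F$. By (T2) for both towers, $q(u_m,u_{m+1})-q(1,1)$ is integral. Finally $q(1,1)\in F$ lies in $A$, because $D$ is closed under $\mathrm{div}$. Hence $f\in A$. \qed
\end{proof}

\begin{lemma}[Existence of Towers]\label{lem:exist}
Let $D$ be a domain, and let $c>d>0$ be elements of $\Z^*$ such that every nonzero element of $D$ divides $c-1$ and $d-1$. Then there is a tower $u$ over $D$ with $(u_0,u_1)\leadsto(c,d)$.
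\end{lemma}
\begin{proof}
Choose $H\in\Z^*$ above all elements of $D$; in particular $H$ is nonstandard. The recursion
\[
z_0=d,\qquad z_1=c,\qquad z_{k+2}=z_k+\big((H z_{k+1})^H\big)!
\]
defines a function of $k,H,c,d$, so $z_k$ is defined for all $k\ge0$ in $\Z^*$. The sequence increases strictly and $z_{k+2}\bmod z_{k+1}=z_k$. Put $u_i=z_{H-i}$ for $i\in\mathbb N$. Then $(u_0,u_1)\leadsto(c,d)$.

An element of $D_{i+1}$ is a standard polynomial in numbers of absolute value at most $Hu_{i+1}$. Its absolute value is thus at most $(Hu_{i+1})^H$, which gives (T1). Every $z_k$ is congruent to $c$ or $d$ modulo $H!$, and every nonzero element of $D$ divides $H!$, which gives (T2). \qed
\end{proof}

\begin{lemma}[Prescribed Residues]\label{lem:steer}
For coprime $a>b>0$ and $N\ge1$ there are $c>d>0$ with $c\equiv d\equiv1\pmod N$ and $(c,d)\leadsto(a,b)$. This holds in $\Z$ and hence in $\Z^*$.
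\end{lemma}
\begin{proof}
For $v>w>0$ and $q\ge1$, one iteration takes $(qv+w,v)$ to $(v,w)$. Let $q$ be the product of the primes that divide $N$ but not $b$. Each prime divisor of $N$ divides exactly one of $qa$ and $b$, so $r=qa+b$ is invertible modulo $N$. Choose $q_1\ge1$ with $d=q_1r+a\equiv1$, and then $q_2\ge1$ with $c=q_2d+r\equiv1$. The loop passes through $(c,d),(d,r),(r,a),(a,b)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:euclid}]
Let $g=H!+1$ for a positive nonstandard $H$. By Lemma~\ref{lem:exist} there are towers $v,w$ over $\Z$ with
\[
(v_0,v_1)\leadsto(g,1)\qquad\text{and}\qquad(w_0,w_1)\leadsto(g^2,g).
\]
Thus $\gcd(v_0,v_1)=1$ and $\gcd(w_0,w_1)=g$. Lemma~\ref{lem:iso} gives an isomorphism $h\colon\gen v\to\gen w$ with $v_i\mapsto w_i$.

Let $E=\gen{v,w,g}$, and let $N$ be a positive common multiple of its nonzero elements. Lemma~\ref{lem:steer} gives $c>d>0$ with $c\equiv d\equiv1\pmod N$ and $(c,d)\leadsto(v_0,v_1)$. Lemma~\ref{lem:exist} gives a tower $u$ over $E$ with $(u_0,u_1)\leadsto(c,d)$. This $u$ is a tower over both $\gen v$ and $\gen w$. By Lemma~\ref{lem:iso}, $h$ extends to an isomorphism that fixes every $u_i$. Consequently the states
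\[
(x,y,a,b)=(u_0,u_1,v_0,v_1)\qquad\text{and}\qquad(x,y,a,b)=(u_0,u_1,w_0,w_1)
\]
satisfy the same quantifier-free formulas. The first is reachable. The second is doomed, since its run ends with $a=g>1$ while $u_0\equiv1\pmod g$ by (T2). By \eqref{eq:sandwich} in $\Z^*$, no quantifier-free formula is an invariant. \qed
\end{proof}

The theorem also holds for the version that subtracts the smaller number from the larger until they agree, whose body is linear. Formula~\eqref{eq:euclid} is still a summary. The run from $(u_0,u_1)$ visits $(v_0,v_1)$ or $(v_1,v_0)$, and we order $w_0,w_1$ in the same way. Ghost variables do change the picture: if the loop maintains cofactors, then $x=\alpha a+\beta b\land y=\gamma a+\delta b$ is an invariant.

\subsection{Pointer Jumping}

One quantifier repairs the invariant for Euclid's algorithm. When a loop modifies an array, however, \eqref{eq:lift} quantifies over an array, and it can happen that no number of integer quantifiers suffices. The following loop flattens a union-find forest given by the parent array $f$. Arrays are total maps $\Z\to\Z$, the variables $f$ and $n$ are read-only, and $k$ ranges over $[0,n)$.
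\begin{lstlisting}
requires $i = 0 \land p = f \land \forall k.\ 0 \le f[k] < n$
ensures  $\forall k.\ p[f[k]] = p[k] \land (f[k] = k \imp p[k] = k)$
while(i < n)
  if(p[p[i]] != p[i]) p[i] = p[p[i]];
  else                i = i+1;
\end{lstlisting}
If $f$ is a forest, the postcondition says that $p[k]$ is the root of $k$. Here a \emph{first-order formula} may use linear integer arithmetic, array reads, and unrestricted quantifiers over $\Z$. Array updates and array equalities can be expanded into such formulas.

\begin{theorem}[Pointer Jumping]\label{thm:jump}
The task above has the first-order summary $J\imp R$, where
\begin{align*}
J&\;\equiv\; 0\le i\land\forall k.\ 0\le p[k]<n\land(k<i\imp p[p[k]]=p[k]),\\
R&\;\equiv\; \forall k.\ p'[p[k]]=p'[k]\land(p[k]=k\imp p'[k]=k).
\end{align*}
It has no first-order invariant, even if finitely many integer ghost variables are added.
\end{theorem}

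We use the fact that parity is not computed by Boolean circuits of constant depth, unbounded fan-in and polynomial size~\cite{ajtai,fss}. Because quantifiers range over all of $\Z$, the passage from formulas to circuits needs an argument. It is a collapse result of the kind known for embedded finite models~\cite{bb}, and we give a direct proof. An array has \emph{size $n$} if it maps $[0,n)$ into $[0,n)$ and is zero elsewhere.

\begin{lemma}[Circuits from Formulas]\label{lem:ac}
Fix a first-order formula $\varphi$ with free integer variables among $\bar x$. For each $n\ge2$ and each value of $\bar x$, its truth value on arrays of size $n$ is computed from the bits ``$a[u]=v$'', for $u,v\in[0,n)$, by a circuit of depth $O(1)$ and size $n^{O(1)}$. The constants depend only on $\varphi$ and the length of $\bar x$.
\end{lemma}
\begin{proof}
We may assume that every atom is purely arithmetical or has the form $a[x]=y$. By induction on $\varphi$ we construct the circuits together with a Presburger formula $E_\varphi(n,\bar x,\bar z)$. For each $n$, it defines an equivalence relation with $n^{O(1)}$ classes, such that equivalent tuples give $\varphi$ the same truth value on all arrays of size $n$.

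An arithmetical atom needs at most two classes. For $a[x]=y$, take one class for each $(x,y)\in[0,n)^2$, one for $x\notin[0,n)\land y=0$, and one for the rest. In each case the circuit is an input or a constant. Negation keeps the equivalence, conjunction intersects two equivalences, and each adds one gate.

For $\exists y.\,\varphi(\bar x,y)$, declare two values of $\bar x\in\Z^r$ equivalent if their lines $\{\bar x\}\times\Z$ meet the same classes of $E_\varphi$. This is Presburger definable and preserves truth values. To count the classes, write $\exists y.\,E_\varphi(n,\bar x,y,\bar z)$, by Presburger quantifier elimination, as a Boolean combination of $c$ linear inequalities and of congruences modulo $M$, where $c,M$ do not depend on $n$. Substitute for $\bar z$ a representative of each of the $N=n^{O(1)}$ classes of $E_\varphi$. The class of $\bar x$ is determined by its residues modulo $M$ and its position relative to at most $cN$ hyperplanes in $\mathbb R^r$. This leaves $O(N^r)$ possibilities. The circuit for $\bar x$ is a disjunction of at most $N$ circuits for $\varphi$, one for each class that its line meets. \qed
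\end{proof}

\begin{proof}[of Theorem~\ref{thm:jump}]
We first check the summary. The precondition implies $J$, and together with $R$ it implies the postcondition. At exit, $J$ implies $R$ for $p'=p$. Incrementing $i$ preserves $J$ and does not affect $R$.

Consider a jump from a state satisfying $J$, with $j=p[i]$ and $l=p[j]\ne j$. Then $j\ne i$, so $i$ is not a fixpoint of $p$. For $k<i$ the entry $p[k]$ is a fixpoint and hence differs from $i$. So the update $p[i]:=l$ preserves $J$. Now assume $R$ for the updated array. Its instances with $k\ne i$ are also instances for the old array. The instances $k=j$ and $k=i$ give $p'[j]=p'[l]=p'[i]$. Since $p[i]=j\ne i$, this proves the instance $k=i$ for the old array.

For the lower bound, let $w\in\{0,1\}^m$ with $m\ge1$, and let $n=2m+2$. Define $f$ of size $n$ by
\[
f[2j+b]=2(j+1)+(b\oplus w_j)\quad(0\le j<m),\qquad f[2m+b]=2m+b,
\]
for $b\in\{0,1\}$. The root of node~$0$ is $2m$ if $w$ has even parity, and $2m+1$ otherwise. Let $s_w$ be the state with $i=1$ in which $p$ agrees with $f$ except that $p[0]=2m$.

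If $w$ has even parity, then $s_w$ is the state reached when $i$ is first incremented. Suppose that $w$ has odd parity. The run from $s_w$ terminates, because $k\le p[k]<n$ is maintained and each jump increases an entry. It never changes $p[0]=2m$, whereas the postcondition forces $p[0]=2m+1$. So $s_w$ is doomed.

By \eqref{eq:sandwich}, an invariant holds in $s_w$ exactly when $w$ has even parity. Each array entry of $s_w$ depends on at most one bit of $w$. By Lemma~\ref{lem:ac}, a first-order invariant would give circuits for parity of constant depth and polynomial size, which is impossible. Integer ghost variables do not help, since quantifying them existentially leaves a first-order invariant. \qed
\end{proof}

\section{Related Work}

Loop contracts go back to work such as that of Hehner~\cite{hehner} and Tuerk~\cite{tuerk}. The definitions and translations that we use are due to Ernst~\cite{ernst}. His equivalence is semantic, and our results do not conflict with it. They show when it survives a restriction of the assertion language.

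That a language may lack the invariants of a correct program is classical~\cite{cook,wand}. Blass and Gurevich~\cite{bg} show this for decidable assertions, and Shoham~\cite{shoham} gives an example for quantifier-free linear integer arithmetic. Trapping an assertion between two phases of a computation is a familiar device in such proofs. The point of Lemma~\ref{lem:force} is that it can be done while a simple summary remains available.

The final state in a summary acts as a prophecy variable in the sense of Abadi and Lamport~\cite{al}. Mann et al.~\cite{mann} use prophecy to avoid quantified invariants over arrays. Frenkel et al.~\cite{frenkel} prove that backward reasoning and prophecy witnesses increase proof power for restricted sets of formulas. Their proofs can be converted back into first-order invariants~\cite[Thms.~4.13 and~5.6]{frenkel}, so the savings concern Boolean structure and quantifier depth. Theorem~\ref{thm:jump} separates summaries from first-order invariants of every depth.

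Closest to our array results is the Whiel system of Comer et al.~\cite{whiel}, whose invariants may mention the final values of relational variables. A summary $R$ yields such a prophecy invariant, namely $R(s,s')\imp Q(s')$. The authors motivate their rule by conjecturing that a particular transitive closure loop has no first-order invariant. Theorems~\ref{thm:char} and~\ref{thm:jump} prove separations of this kind for other loops, also in the presence of an order. We do not settle their specific conjecture.

Mansour, Schieber and Tiwari~\cite{mst} and van den Dries and Moschovakis~\cite{vdm} prove lower bounds for greatest common divisors and coprimality from arithmetic primitives. The use of rapidly growing remainder sequences follows the former, and arguing by embeddings follows the latter. Undefinability of coprimality alone does not give Thm.~\ref{thm:euclid}, because an invariant need not decide coprimality and may consult the inputs. This is why Lemma~\ref{lem:iso} is stated over an arbitrary domain and applied twice, with Lemma~\ref{lem:steer} joining the two towers into one run.

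Calvanese et al.~\cite{covers} prove both the existence of covers used in Prop.~\ref{prop:cover} and their failure for linear integer arithmetic with uninterpreted functions. Our example shows that elimination of summaries fails there as well.

\section{Conclusion and Outlook}

Within a fixed assertion language, summaries can prove more than invariants, even for standard algorithms with their usual specifications. Over finite ordered Boolean arrays the quantifier in Ernst's translation cannot be improved upon: a logic that eliminates summaries by any means can already express that quantifier.

For tools, this gives a reason to support contracts in the solver itself and to try both Horn clause encodings. It applies in particular to loops that modify arrays, where summaries carry the extra burden of frame conditions but can also succeed where every first-order invariant fails.

Two questions remain open. We have a sufficient condition for elimination in quantifier-free theories, but no characterization. We also do not know whether, over the integers with multiplication and division, finitely many ghost variables with loop-free updates always suffice to replace a quantifier-free summary by a quantifier-free invariant, as they do for Euclid's algorithm.

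\end{document}
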